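\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{A\arabic{ass}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\Cp}{\mathbb C_+}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\jw}{\jmath\omega}
\newcommand{\qb}{\bar q}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Stable Hawkes Identification with a Prescribed Causal Basis:\\ A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

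\begin{document}
\maketitle

\begin{abstract}
A Hawkes model with prescribed basis kernels can be fitted by least squares in closed form, and the fit converges to a pseudo-true model when the basis is wrong. Nothing in the procedure constrains that model to be stable. This paper determines all bases for which stability is automatic. A basis gives a stable fit to every subcritical Hawkes network if and only if its Laplace transform has the form $(z(s)I-A)^{-1}b$, where the scalar function $z$ maps the right half-plane onto the complement of a convex set, boundary to boundary. For such a basis, an end-corrected estimator is stable on every finite record with no ties and no silent node, in every dimension and at every order. For every other basis there is a network without feedback whose fit is exponentially unstable, even with infinite data. Exponential, Erlang and Laguerre bases pass the test. Histograms, Omori power laws and Gaussian bumps fail it. Convolution powers of a bounded gamma kernel pass exactly when its shape lies in $[1,2]$. The same argument gives a converse to the Yule--Walker stability theorem for vector autoregressions.
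\end{abstract}

\noindent\emph{Key words:} System Identification, Hawkes Processes, Stability, Model Misspecification, Linear Prediction.

\section{Introduction}

The Hawkes process \cite{Haw} is the usual model for events that trigger further events, such as neural spikes, trades and aftershocks. Much of what is read from a fitted model depends on its stability. Long-range forecasts and the total response to one extra event require an integrable resolvent. In finance, the distance of the fit from instability is itself the quantity of interest, and a wrong kernel shape is known to distort it \cite{FS}.

A common way to fit the model is to expand the Hawkes impulse response (HIR) in prescribed causal kernels. Laguerre-type functions \cite{OA}, histograms \cite{RS,HRR} and exponentials \cite{BBGM} are all in use. The intensity is then linear in the parameters, and least squares (LS) has a closed form. Rong and Nair \cite{RN} analysed this estimator for a univariate process whose HIR need not lie in the span of the basis. They proved almost-sure convergence to explicit pseudo-true parameters, together with central limit theorems (CLTs). Further recent work on LS and related estimating equations includes \cite{DK,PP}.

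The results of \cite{RN} identify the limit, but its validity as a model is checked there only numerically, in one example. A pseudo-true branching ratio above one would describe an explosive process with a negative background rate, and more data would not correct it. Three questions follow. (1) Can the choice of basis alone guarantee a stable fit, whatever the true HIR? (2) Can the guarantee hold on finite records, and for networks? (3) Exactly which bases provide it?

For ordinary time series, sufficient conditions are classical. Fej\'er \cite{Fej} showed that extremal polynomials have their zeros in the convex hull of the underlying set. Whittle \cite{Whi} proved that multivariate Yule--Walker fits are stable. Related results hold for rational filter banks \cite{BGHN,Geo,dB} and continuous-time autoregressions \cite{PL}, while other LS model structures can give unstable fits \cite{SS}. For point processes, linear prediction from the entire past is a Wiener--Hopf problem \cite{BM}; Jung and Lee \cite{JL} solve it, with a stable inverse, for a model with common signals. Restricting the predictor to a finite basis changes the problem. We know of no earlier stability guarantee for misspecified continuous-time Hawkes LS, and of no necessary and sufficient condition on the basis, even for ordinary time series.

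This paper answers all three questions. We call a basis \emph{of Fej\'er type} if it is a rational filter bank in some frequency variable $z(s)$ that maps the right half-plane onto the complement of a convex set, boundary to boundary. We prove that such a basis gives a stable fit on every proper record, with no assumption on how the record was generated. We then prove that every other basis of order $P$ fails on a network consisting of one Poisson source and $3P$ followers. No smoothness or rationality of the kernels is assumed: the filter-bank structure is forced by stability. Finally, we parameterize all bases of Fej\'er type. They form an infinite-dimensional family, much larger than the classical rational one.

The sufficiency proof adapts Fej\'er's half-plane argument. The additional difficulty is the atom at lag zero in the covariance of a point process, which produces a boundary term whose sign must be controlled. The converse is the main contribution. It combines convex duality with a construction that realizes arbitrary signed correlations using only non-negative excitation.

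Section 2 fixes notation, and Section 3 defines the models and the estimator. Section 4 proves the stability guarantee, and Section 5 proves the converse. Section 6 makes the classification explicit and treats discrete time. Section 7 gives exact univariate examples, and Section 8 concludes.

\section{Preliminaries}

We write $\Cp=\{\re s>0\}$, and $\sigma$ always denotes a positive real number. As in \cite{RN}, a bar denotes the Laplace transform (LT), $\bar g(s)=\int e^{-st}g(t)dt$, and $\star$ denotes convolution. A superscript $*$ denotes the conjugate transpose, and $\check g(t)=g(-t)$. In integrals over $\omega\in\bR$, transforms are evaluated at $s=\jw$. The LT of a causal integrable function is holomorphic in $\Cp$, continuous on $\re s\ge0$, and tends to zero at infinity.

We use three standard facts of complex analysis. A nonzero bounded holomorphic function on $\Cp$ has nonzero boundary values almost everywhere (a.e.) \cite{Dur}. If holomorphic functions converge locally uniformly to a nonzero limit, every zero of the limit is a limit of their zeros (Hurwitz). A positive harmonic function $y$ on $\Cp$ satisfies $y(\sigma)\le\sigma y(1)$ for $\sigma\ge1$ (Harnack).

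A \emph{recession direction} of a closed convex set $K\subset\bC$ is a number $r\ne0$ with $K+[0,\infty)r\subset K$. If $\zeta_n\in K$ and $|\zeta_n|\to\infty$, every limit point of $\zeta_n/|\zeta_n|$ is a recession direction. The complement of a nonempty closed convex set $K\neq\bC$ is connected unless $K$ is a line or a strip.

\section{Least-Squares Identification for Hawkes Networks}\label{sec:ls}

\subsection{The Hawkes Intensity}

A \emph{Hawkes network} with $d$ nodes is the stationary point process with vector intensity
\[
\lambda_0(t)=c_0+\int_{-\infty}^{t-}\Phi_0(t-u)\,dN_u .
\]
Here $c_0$ has positive entries, the entries of $\Phi_0$ are non-negative and lie in $L^1\cap L^\infty$, and $\int\Phi_0$ has spectral radius less than one. The process is a Poisson cluster process and hence ergodic \cite{HO,DVJ}. Let $\Lambda$ be its vector of rates, $L=\diag(\Lambda)$, and $\Psi=\sum_{n\ge1}\Phi_0^{\star n}$. Its covariance measure is \cite{Haw,BM}
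\begin{align}
C(du)&=L\,\delta_0(du)+C_{reg}(u)\,du,\label{eq:C}\\
C_{reg}&=\Psi L+L\check\Psi^\top+(\Psi L)\star\check\Psi^\top .\label{eq:Creg}
\end{align}
The density $C_{reg}$ is bounded and integrable.

More generally, we call a stationary $d$-variate point process \emph{regular} if its rates are positive and its covariance measure has the form \eqref{eq:C} with $C_{reg}$ integrable. It need not be a Hawkes process. Its spectrum $S(\omega)=\int e^{-\jw u}C(du)$ is positive semidefinite and tends to $L$ as $|\omega|\to\infty$.

\subsection{The Least-Squares Formulation}

The candidate HIR is $\Phi(t)=\sum_{j=1}^P\alpha_jq_j(t)$, with unconstrained real $d\times d$ weights $\alpha=[\alpha_1,\dots,\alpha_P]$. The following is assumed throughout.

\begin{ass}\label{A1}
{\bf Prescribed basis.} The entries of $q=[q_1,\dots,q_P]^\top$ are real, causal, bounded, integrable and linearly independent in $L^1$. A kernel that agrees a.e.\ with a continuous function on $[0,\infty)$ is taken to be that function.
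\end{ass}

The non-negative unit-mass kernels of \cite{RN} are included. For a finite matrix measure $C$ with Fourier transform $S$, define the blocks
\begin{equation}\label{eq:RQ}
R_{jk}=\frac1{2\pi}\int\qb_j\,S\,\qb_k^*\,d\omega=\int(\check q_j\star q_k)\,dC,
\qquad
Q_k=\int_{(0,\infty)}q_k\,dC,
\end{equation}
and put $R=[R_{jk}]$ and $Q=[Q_1,\dots,Q_P]$. For a regular process, $R$ is the covariance of the memory regressors $q_j\star dN$, and $Q$ is the covariance of the next increment with them. The LS normal equations are
\begin{equation}\label{eq:normal}
\alpha R=Q,\qquad c=(I-\bar\Phi(0))\Lambda .
\end{equation}
Here $R>0$, because $S\to L$ and a nonzero combination of the $\qb_j$ is nonzero a.e. The solution $\Phi_*$ is the \emph{pseudo-true fit}. For $d=1$ it is the pseudo-true model of \cite{RN}.

A \emph{record} is a finite list of events in $(0,T]$, each labelled by a node. It is \emph{proper} if every node has an event and no two events share a time. Let $\hat\Lambda=N((0,T])/T$. Let $\nu(dt)=dN_t-\hat\Lambda dt$ on $(0,T]$, and $\nu=0$ elsewhere. With $\Phi\star\nu(t)=\int_{(0,t)}\Phi(t-u)\nu(du)$, we minimize
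\begin{equation}\label{eq:J}
J_T(\alpha)=\frac1T\int_0^\infty\|\Phi\star\nu(t)\|^2dt-\frac2T\int\bigl(\Phi\star\nu(t)\bigr)^\top\nu(dt).
\end{equation}
This is the centered contrast of \cite{RN} with the end correction of the Yule--Walker method: the record is centered before filtering, and the filters run on after time $T$.

Let $C_T$ be the image of $T^{-1}\nu(dt)\nu(du)^\top$ under $(t,u)\mapsto t-u$. For a proper record, its atom at zero is $\diag(\hat\Lambda)>0$. Its transform is $S_T=\bar\nu\bar\nu^*/T\ge0$. If $R_T,Q_T$ are defined from $C_T$ by \eqref{eq:RQ}, then $J_T=\tr(\alpha R_T\alpha^\top)-2\tr(Q_T\alpha^\top)$. When $R_T>0$, the estimator is therefore
\begin{equation}\label{eq:est}
\hat\alpha=Q_TR_T^{-1},\qquad \hat c=\Bigl(I-\sum_j\hat\alpha_j\qb_j(0)\Bigr)\hat\Lambda .
\end{equation}

\begin{lem}\label{lem:lim}
{\bf Limits of the estimator.}
(a) For a Hawkes network, $\hat\alpha$ converges to the pseudo-true weights with probability one (w.p.1).
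(b) For $d=1$, under Assumptions A1--A3 of \cite{RN}, the estimator \eqref{eq:est} differs from that of \cite{RN} by $O_p(1/T)$.
\end{lem}

The proof is in Appendix \ref{app:A}. By (b), the CLTs of \cite{RN} hold for \eqref{eq:est} with the same covariances.

\subsection{Stability of a Fit}

\begin{defn}
{\bf Stability.} Let $F(s)=I-\bar\Phi(s)$. A \emph{pole} of the fit $\Phi$ is a zero of $\det F$. The fit is \emph{stable} if it has no pole in $\re s\ge0$.
\end{defn}

By the Paley--Wiener theorem \cite[Chapter 2]{GLS}, stability is equivalent to integrability of the resolvent of $\Phi$. A pole in $\Cp$ gives an exponentially growing mean response. If $\Phi\ge0$, stability is the usual condition that $\int\Phi$ has spectral radius below one. If $d=1$, stability implies $\int\Phi<1$ and $c>0$, because $F$ is real on $[0,\infty)$ and tends to one. Stability does not imply that the fitted HIR is non-negative.

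\section{Bases that Guarantee Stability}\label{sec:suff}

\subsection{The Lyapunov Motivation}

Suppose first that $q(t)=e^{At}b$ with $A$ Hurwitz. We call such a basis \emph{shift-invariant}. Examples are sums of exponentials and the Erlang, Laguerre and Kautz bases. Put $\mathbf A=A\otimes I$ and $\mathbf B=b\otimes I$. The stacked regressor $\chi=(q_j\star\nu)_j$ obeys $d\chi=\mathbf A\chi\,dt+\mathbf B\,\nu(dt)$, and it starts and ends at zero. Integrating $d(\chi\chi^\top)$ and using $Q_T=\hat\alpha R_T$ gives
\[
(\mathbf A+\mathbf B\hat\alpha)R_T+R_T(\mathbf A+\mathbf B\hat\alpha)^\top=-\mathbf B\diag(\hat\Lambda)\mathbf B^\top .
\]
The poles of the fit are eigenvalues of $\mathbf A+\mathbf B\hat\alpha$, so the Gram matrix serves as a Lyapunov matrix. This is the point-process form of a familiar identity for state covariances \cite{Geo}. It rests on the relation $s\qb=A\qb+b$. The general case replaces $s$ by another function.

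\subsection{Frequency Variables}

Let $\cV$ be the complex span of $\qb_1,\dots,\qb_P$, and let $\cW=\bC\oplus\cV$. We borrow the following term from \cite{HTI}.

\begin{defn}
{\bf Frequency variable.} A frequency variable of the basis is a nonconstant meromorphic function $z$ on $\Cp$ with $z\cV\subset\cW$. Equivalently, $\qb=(zI-A)^{-1}b$ for a constant matrix $A$ and vector $b$.
\end{defn}

\begin{lem}\label{lem:z}
{\bf Structure.} Let $z$ be a frequency variable and $D(\zeta)=\det(\zeta I-A)$.
\begin{enumerate}
\item[(a)] $\cV=\{p(z)/D(z):\deg p<P\}$ and $\cW=\{p(z)/D(z):\deg p\le P\}$.
\item[(b)] $z$ extends continuously, with values in the Riemann sphere, to $\{\re s\ge0\}\cup\{\infty\}$, and $z(\infty)=\infty$. It is infinite exactly where the vector $\qb$ vanishes, so it is finite a.e.\ on the imaginary axis. It omits a neighbourhood of each zero of $D$.
\item[(c)] The frequency variables are the nonconstant affine functions of $z$. One of them is real on $(0,\infty)$, and then $A$, $b$ and $D$ are real.
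\end{enumerate}
\end{lem}

\begin{defn}\label{def:fej}
{\bf Fej\'er type.} The basis is of Fej\'er type if it has a frequency variable $z$ without poles in $\Cp$ such that
\[
K=\bC\setminus z(\Cp)\ \text{ is convex},\qquad z(\jw)\in K\cup\{\infty\}\quad\text{for all }\omega\in\bR .
\]
\end{defn}

By Lemma \ref{lem:z}(c), this depends only on the span of the basis. A shift-invariant basis has $z=s$ and $K=\{\re\zeta\le0\}$. For $P=1$ one can always take $z=1/\qb$, and the definition is a convexity condition on the inverse Nyquist curve.

\begin{lem}\label{lem:K}
{\bf Geometry and continuity.} For a basis of Fej\'er type, $z$ can be chosen real on $(0,\infty)$ with $z(\sigma)\to+\infty$. With this choice:
\begin{enumerate}
\item[(a)] $K$ is closed, symmetric about the real axis, and has nonempty interior. For some real $k$, we have $(-\infty,k)\subset\inte K$ and $K\subset\{\re\zeta\le k\}$.
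\item[(b)] If $K$ has a vertical recession direction, then $K=\{\re\zeta\le k\}$.
\item[(c)] Every $q_j$ is continuous on $[0,\infty)$.
\end{enumerate}
\end{lem}

Both lemmas are proved in Appendix \ref{app:B}. We use this choice of $z$ whenever the basis is of Fej\'er type.

\subsection{Key Lemmas}

In this subsection, $(C,S,L)$ comes either from a regular process, or from a proper record as $(C_T,S_T,\diag(\hat\Lambda))$.

\begin{lem}\label{lem:exc}
{\bf Excitation.} Let $y$ be a row of $d$ functions that are holomorphic in $\Cp$ and continuous on $\{\re s\ge0\}\cup\{\infty\}$, with $y(\infty)\ne0$. Then $ySy^*>0$ for a.e.\ $\omega$ outside a bounded set.
\end{lem}
\begin{proof}
For a regular process, $ySy^*\to y(\infty)Ly(\infty)^*>0$. For a record, $ySy^*=|y\bar\nu|^2/T$. As $|\omega|\to\infty$,
\[
y\bar\nu=\sum_i y_{a_i}(\infty)e^{-\jw t_i}+o(1),
\]
where $t_i$ and $a_i$ are the event times and labels. The times are distinct and some coefficient is nonzero, so the sum does not tend to zero. Thus $y\bar\nu$ is a nonzero bounded holomorphic function, and it is nonzero a.e.\ on the axis.
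\end{proof}

Take any weights $\alpha$, a row $v\in\bC^{1\times d}$, and a row $g=\sum_jx_jq_j$ with $x_j\in\bC^{1\times d}$. The correlation of the residual in direction $v$ with the regressor $g$ is
\[
\cE(v,g)=\sum_j v\bigl(Q_j-(\alpha R)_j\bigr)x_j^* .
\]
It vanishes when $\alpha$ solves the normal equations.

\begin{lem}\label{lem:res}
{\bf Residual formula.} If the kernels are continuous on $[0,\infty)$, then
\begin{equation}\label{eq:res}
\cE(v,g)=\lim_{\epsilon\downarrow0}\frac1{2\pi}\int e^{-\epsilon\omega^2}\,vF\,S\,\bar g^*\,d\omega-\tfrac12\,vL\,g(0)^* .
\end{equation}
\end{lem}
\begin{proof}
Let $g_\epsilon$ be the convolution of $g$ with the Gaussian density whose transform is $e^{-\epsilon\omega^2}$. Then
\[
\frac1{2\pi}\int e^{-\epsilon\omega^2}vS\bar g^*d\omega=\int vC(du)g_\epsilon(u)^* .
\]
The functions $g_\epsilon$ converge boundedly to $g$ on $(0,\infty)$, to $g(0)/2$ at zero, and to zero on $(-\infty,0)$. The right side therefore tends to $\sum_jvQ_jx_j^*+\frac12vLg(0)^*$. The term containing $\bar\Phi$ converges absolutely to $\sum_jv(\alpha R)_jx_j^*$.
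\end{proof}

\begin{lem}\label{lem:desc}
{\bf An unstable fit leaves a correlated residual.} Let the basis be of Fej\'er type. Suppose that $vF(s_0)=0$, where $v\ne0$ and $\re s_0\ge0$. Then there is a unit complex number $\eta$ such that
\[
\bar g=\frac{\eta\,vF}{z-z(s_0)}
\]
has entries in $\cV$, and $\re\cE(v,g)<0$. If $K$ is a half-plane, then $\eta=1$.
\end{lem}
\begin{proof}
Put $f=vF$ and $z_0=z(s_0)$. Since $F(s_0)\ne I$, the value $z_0$ is finite. By Lemma \ref{lem:z}, $f=p(z)/D(z)$ for a polynomial row $p$ of degree at most $P$, and $p(z_0)=0$. Hence $f/(z-z_0)$ has entries in $\cV$.

The point $z_0$ lies in the closure of $z(\Cp)$, so it is not interior to $K$. Choose a unit $\eta$ with
\[
\re\bigl(\eta^*(\zeta-z_0)\bigr)\le0\qquad\text{for all }\zeta\in K.
\]
Since $K\supset(-\infty,k)$, we have $\re\eta\ge0$, and $\eta=1$ if $K$ is a half-plane. The multiplier $m=\eta/(z-z_0)$ satisfies $\re m(\jw)\le0$ a.e.

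By Lemma \ref{lem:K}(c) and the initial value theorem, $g(0)=\lim_{\sigma\to\infty}\sigma m(\sigma)f(\sigma)$. Since $f(\infty)=v\ne0$, the limit $\ell=\lim\sigma/z(\sigma)\ge0$ exists, and $g(0)=\eta\ell v$. Lemma \ref{lem:res} and monotone convergence give
\begin{equation}\label{eq:sign}
\re\cE(v,g)=\frac1{2\pi}\int(\re m)\,fSf^*\,d\omega-\tfrac12\,\ell\,(\re\eta)\,vLv^* .
\end{equation}
Both terms on the right are non-positive.

Suppose that the integral vanishes. By Lemma \ref{lem:exc}, $\re m(\jw)=0$ for a.e.\ large $|\omega|$. The line $\re(\eta^*(\zeta-z_0))=0$ then contains an unbounded set of points $z(\jw)\in K$ together with their conjugates $z(-\jw)$. So it is either the real axis or a vertical line. It is not the real axis, because $K$ has points on both sides of that axis. Hence $K$ has a vertical recession direction, $K=\{\re\zeta\le k\}$, and $\eta=1$. Now $\re z-k$ is positive and harmonic in $\Cp$, so Harnack's inequality gives $\ell>0$. The second term in \eqref{eq:sign} is then strictly negative.
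\end{proof}

\subsection{Main Result I: Stability on Every Record}

\begin{thm}\label{thm:suff}
{\bf Guaranteed stability.} Let the basis be of Fej\'er type and let $d\ge1$. For every proper record, $R_T>0$ and the fit \eqref{eq:est} is stable. For every regular process, the pseudo-true fit is stable.
\end{thm}
\begin{proof}
Let $\bar g=p(z)/D(z)$ be a nonzero row with entries in $\cV$. Let $n=\deg p$, and let $\zeta$ be a zero of $D$. The row $y=p(z)/(z-\zeta)^n$ is a polynomial in $1/(z-\zeta)\in\cV$ with nonzero constant term, so Lemma \ref{lem:exc} applies to it. Since $\bar g$ equals $y$ times a scalar function that is nonzero a.e., $\int\bar gS\bar g^*d\omega>0$. Thus the Gram matrix is positive definite.

The solution of the normal equations has $\cE(v,g)=0$ for all $v$ and $g$. By Lemma \ref{lem:desc}, it has no pole in $\re s\ge0$.
\end{proof}

The statement about records is deterministic. The data may be nonstationary or corrupted, and the $d^2P$ weights may far outnumber the events. In the univariate case, the same lemma also allows non-negativity constraints and a Lasso penalty.

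\begin{cor}
{\bf A valid Hawkes model from every record.} Let $d=1$ and $q_j(t)=\beta_je^{-\beta_jt}$ with distinct $\beta_j>0$. For a proper record, let $\alpha$ minimize $J_T(\alpha)+\sum_jw_j\alpha_j$ over $\alpha\ge0$, where $w_j\ge0$. Then $\sum_j\alpha_j<1$. The fit, with $c=\hat\Lambda(1-\sum_j\alpha_j)$, is therefore a subcritical Hawkes model with a positive background rate.
\end{cor}
\begin{proof}
Otherwise $F(s_0)=0$ for some real $s_0\ge0$. Lemma \ref{lem:desc} with $z=s$ gives $\cE(1,g)<0$ for $g=\sum_j\alpha_j(\beta_j+s_0)^{-1}q_j$. But optimality gives $\cE(1,q_j)=w_j/2\ge0$ whenever $\alpha_j>0$.
\end{proof}

\section{The Converse}\label{sec:nec}

\subsection{Star Networks}

A \emph{star network} is a Hawkes network in which one Poisson node excites $3P$ followers and there is no other excitation. It has no feedback, and its branching matrix has spectral radius zero. All its nodes are observed and included in the fit.

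A \emph{pattern} is a smooth, compactly supported function $h:(0,\infty)\to\bC^P$. For a finite family of patterns, put $S^h=\sum_l\bar h_l\bar h_l^*$. Suppose that $S^h>0$ a.e. Then there is a unique $F^h=I-\sum_j\alpha^h_j\qb_j$, with complex $P\times P$ weights, such that
\begin{equation}\label{eq:Fh}
\int F^hS^h\qb_j^*\,d\omega=0,\qquad j=1,\dots,P.
\end{equation}
This is the LS predictor of a complex signal with no event noise and no sign restriction. The next lemma transfers its poles to star networks.

\begin{lem}\label{lem:star}
{\bf Realization.} If $\det F^h(s_0)=0$ with $s_0\in\Cp$, then there are star networks whose pseudo-true fits have poles arbitrarily close to $s_0$.
\end{lem}

The proof is in Appendix \ref{app:C}. Each complex channel is carried by three non-negative kernels, as in a three-phase circuit. Long delays hide the source from the basis, and a large amplitude suppresses the event noise.

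\subsection{Main Result II: Placement of Unstable Poles}

Let $\Pi$ be the closure in $\Cp$ of the set of poles of the pseudo-true fits of all star networks.

\begin{thm}\label{thm:poles}
{\bf Attainable poles.}
\begin{enumerate}
\item[(a)] If the basis has no frequency variable, then $\Pi=\Cp$.
\item[(b)] If it has a frequency variable $z$, let $K_0$ be the closed convex hull of the finite values $z(\jw)$. Then $\Pi$ contains every $s_0\in\Cp$ with $z(s_0)\in\inte K_0$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $s_0\in\Cp\setminus\Pi$ with $\qb(s_0)\ne0$. We show that there is a frequency variable $y$ with
\begin{equation}\label{eq:y}
y(s_0)=0,\qquad \re y(\jw)\le0\ \text{ wherever }y(\jw)\text{ is finite}.
\end{equation}
This proves (a), since the zeros of $\qb$ in $\Cp$ are isolated and $\Pi$ is closed in $\Cp$. It also proves (b): by Lemma \ref{lem:z}(c), $y$ is a nonzero multiple of $z-z(s_0)$, so \eqref{eq:y} places $K_0$ in a half-plane whose boundary passes through $z(s_0)$.

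\emph{Stage 1: a row that would force a pole.} The space $\cU=\{u\in\cW:u(s_0)=0\}$ has dimension $P$ and differs from $\cV$. Let $f$ be a row whose $P$ entries form a basis of $\cU$. Then $v=f(\infty)\ne0$. Each pattern defines a conjugate-linear functional
\[
\cL_h(G)=\int f\,\bar h\bar h^*\,G^*\,d\omega,\qquad G\in\cV^{1\times P}.
\]
Finite sums of these functionals form a convex cone in a finite-dimensional space.

Suppose that this cone is the whole space. Start with the patterns $h_0e_1,\dots,h_0e_P$, where $h_0\neq0$ is scalar and the $e_a$ are the coordinate vectors. Add patterns until the functionals sum to zero. Then $S^h>0$ a.e., and $\int fS^h\qb_j^*d\omega=0$ for all $j$. By \eqref{eq:Fh}, the row $f-vF^h\in\cV^{1\times P}$ is orthogonal to itself with respect to $S^h$, so it vanishes. Thus $vF^h(s_0)=f(s_0)=0$, and Lemma \ref{lem:star} gives $s_0\in\Pi$, a contradiction.

\emph{Stage 2: duality.} The cone therefore lies in a closed half-space. So there is $G\ne0$ with $\re\cL_h(G)\le0$ for every pattern. Take $h(t)=\sqrt\epsilon\,h_0(\epsilon t)e^{\jw t}x$ and let $\epsilon\to0$. This gives
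\begin{equation}\label{eq:point}
\re\bigl[(f(\jw)x)\,(G(\jw)x)^*\bigr]\le0\qquad\text{for all }\omega\in\bR,\ x\in\bC^P.
\end{equation}

\emph{Stage 3: a scalar multiplier.} The rows $f(\jw)$ and $G(\jw)$ are linearly dependent. Otherwise some $x$ would make both factors in \eqref{eq:point} equal to one. Hence the minors $f_aG_{a'}-f_{a'}G_a$ vanish on the axis, and therefore throughout $\Cp$. It follows that $f=yG$ for a nonzero scalar meromorphic function $y$.

The entries of $f$ are linearly independent, so those of $G$ are too, and they span $\cV$. Thus $y\cV=\cU\subset\cW$. Since $\cU\ne\cV$, the function $y$ is nonconstant and is a frequency variable. The row $G$ vanishes only where $\qb$ does. So $f(s_0)=0$ gives $y(s_0)=0$, and \eqref{eq:point} gives the inequality in \eqref{eq:y}.
\end{proof}

In case (a), the fit to a network without feedback can show essentially any growth rate and any frequency of oscillation.

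\subsection{Main Result III: The Classification}

\begin{thm}\label{thm:main}
{\bf Classification of stable bases.} Under \ref{A1}, the following are equivalent.
\begin{enumerate}
\item[(a)] The basis is of Fej\'er type.
\item[(b)] For every $d$ and every proper record, $R_T>0$ and the fit \eqref{eq:est} is stable.
\item[(c)] For every $d$ and every regular process, the pseudo-true fit is stable.
\item[(d)] For every Hawkes network, the pseudo-true fit is stable.
\item[(e)] No star network has a pseudo-true fit with a pole in $\Cp$.
\end{enumerate}
If they fail, there is a star network for which, w.p.1, the fit \eqref{eq:est} has a pole in $\Cp$ for all large $T$.
\end{thm}
\begin{proof}
Theorem \ref{thm:suff} gives (a)$\Rightarrow$(b) and (a)$\Rightarrow$(c), and clearly (c)$\Rightarrow$(d)$\Rightarrow$(e). If (e) fails, Lemma \ref{lem:lim}(a) and Hurwitz's theorem give the last assertion. Records of a star network are proper for all large $T$ w.p.1, so (b)$\Rightarrow$(e).

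Assume (e), that is, $\Pi=\emptyset$. By Theorem \ref{thm:poles}, there is a frequency variable $z$, and $\Omega=z(\Cp)$ misses $\inte K_0$. The set $\Omega$ is open and connected in the Riemann sphere. By Lemma \ref{lem:z}(b), its boundary lies in $K_0\cup\{\infty\}$. So every connected subset of $\bC\setminus K_0$ either lies in $\Omega$ or misses it.

We claim that $\Omega\cap K_0=\emptyset$. If $K_0$ has interior, it is the closure of that interior, and the claim follows because $\Omega$ is open. Otherwise $K_0$ lies in a line. By Lemma \ref{lem:z}(b), $\Omega$ omits an open set, so it cannot contain both open half-planes bounded by that line. It therefore misses one of them. Being open, it also misses the line.

The set $K_0$ is unbounded, because $z(\jw)$ is finite a.e.\ and tends to infinity. Hence $\infty\notin\Omega$, and $\Omega$ is a connected component of $\bC\setminus K_0$. Its complement in $\bC$ is $K_0$, or a closed half-plane if $K_0$ is a line or a strip. In either case it is convex and contains all finite values $z(\jw)$. This is (a).
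\end{proof}

\section{The Bases of Fej\'er Type}\label{sec:list}

\subsection{Main Result IV: A Parameterization}

Conformal maps onto complements of convex sets are known as concave maps \cite{AW}. They generate all bases in Theorem \ref{thm:main}.

\begin{thm}\label{thm:param}
{\bf All stable bases.} Choose the following.
\begin{enumerate}
\item[(i)] A closed convex set $K$ with nonempty interior, symmetric about the real axis, with $K\cap\bR=(-\infty,k]$. Let $\psi:\Cp\to\bC\setminus K$ be the conformal bijection with $\psi(1)=k+1$ and $\psi'(1)>0$.
\item[(ii)] A reactance function $X(s)=\kappa_0s+\sum_{l=1}^n\kappa_ls/(s^2+\omega_l^2)$, with $n\ge0$, all $\kappa_l>0$, and $\omega_l\ge0$.
\item[(iii)] A real polynomial $D$ of degree $P$ with all its zeros in $\inte K$.
\end{enumerate}
With $z=\psi\circ X$, the functions $z^{j-1}/D(z)$, $1\le j\le P$, are the LTs of a basis that satisfies \ref{A1} and is of Fej\'er type. Every basis of Fej\'er type has the same span as one of these.
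\end{thm}

The proof is in Appendix \ref{app:D}.

\begin{cor}\label{cor:std}
{\bf Standard bases.}
\begin{enumerate}
\item[(a)] Every shift-invariant basis is of Fej\'er type.
\item[(b)] Let $\gamma\ge1$ and $\rho>0$. The gamma basis $\qb_j(s)=(1+s/\rho)^{-j\gamma}$, $1\le j\le P$, is of Fej\'er type if and only if $\gamma\le2$.
\item[(c)] A basis containing a kernel with a jump at a positive lag is not of Fej\'er type.
\item[(d)] If the span contains a nonzero kernel and a delayed copy of it, then $\Pi=\Cp$.
\item[(e)] Suppose that $q$ is absolutely continuous on $[0,\infty)$, that $q'$ is integrable and of bounded variation, and that $q(0)\ne0$. If the basis is of Fej\'er type, then $\qb$ is rational. If also $\qb(\jw)\ne0$ for all $\omega$, then the basis is shift-invariant.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), take $z=s$. Part (c) follows from Lemma \ref{lem:K}(c).

(b) Take $\rho=1$ and $z=(1+s)^\gamma$. For $\gamma\le2$, $z$ is injective on $\re s\ge0$ and maps $\Cp$ onto the region to the right of the curve $z(\jw)$. The tangent of that curve has angle $\pi/2+(\gamma-1)\arctan\omega$. It turns left through a total of at most $\pi$, so the region on its left is convex. For $\gamma>2$, $z$ takes every sufficiently large complex value in $\Cp$. Then $K$ is bounded, contrary to Lemma \ref{lem:K}(a).

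(d) Let $\tau>0$ be the delay. If $z$ existed, $e^{-\tau s}$ would be a rational function of $z$ by Lemma \ref{lem:z}(a). It would then have a limit as $s\to\infty$ along the imaginary axis, which is false. Apply Theorem \ref{thm:poles}(a).

(e) Let $\bar g=1/(z-\zeta)\in\cV$, where $D(\zeta)=0$. Each $\qb_j$ is $O(|\bar g|)$, so $q(0)\ne0$ forces $g(0)=\lim\sigma/z(\sigma)>0$. Two integrations by parts give $\bar g(\jw)=g(0)/(\jw)+O(\omega^{-2})$. Thus $z(\jw)=\jw/g(0)+O(1)$, and $K$ is a half-plane by Lemma \ref{lem:K}(b). The proof of Theorem \ref{thm:param} then gives $z=k+X$, which is rational. If $\qb$ has no zero on the axis, $X$ has no finite pole, and $s$ is itself a frequency variable.
\end{proof}

The Hawkes--Laguerre model of \cite{RN} is therefore stable at every order and for every choice of its exponent. Histograms are excluded by (c), and uniformly spaced splines by (d). Omori kernels and Gaussian bumps restricted to $[0,\infty)$ are excluded by (e).

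\subsection{Binned Counts and Vector Autoregressions}

Binned Hawkes data are often fitted by vector autoregression \cite{Kir}. The classification has a counterpart for arbitrary vector time series.

Let $q_1,\dots,q_P$ be real, summable, linearly independent sequences on the lags $n\ge1$. Put $\qb_j(w)=\sum_nq_j(n)w^n$ on the unit disc $\mathbb D$. Define $\cV$, $\cW$, $F$ and frequency variables as before. For a real stationary vector series with spectral density $S>0$ a.e., the best linear predictor in this basis solves
\[
\int_{-\pi}^{\pi}FS\qb_j^*\,d\omega=0,\qquad w=e^{-\jw},\quad j=1,\dots,P.
\]
It is \emph{stable} if $\det F(w)\ne0$ for $|w|\le1$.

\begin{thm}\label{thm:disc}
{\bf Converse to the Yule--Walker stability theorem.} The predictor is stable for every such series, in every dimension, if and only if there is a frequency variable $z$ for which $K=\bC\setminus z(\mathbb D)$ is convex and contains $z(\partial\mathbb D)$.
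\end{thm}

The proof is in Appendix \ref{app:D}. The stability theorem of \cite{Whi} corresponds to $z=1/w$. As an example of the converse, a set of $P$ lags guarantees stability if and only if it is $\{n,2n,\dots,Pn\}$ for some $n$. Indeed, if $z$ has a pole of order $n$ at the origin, the nonzero elements of $\cV$ vanish there to exactly these orders. Conversely, for these lags $z=w^{-n}$ satisfies the condition.

\section{Worked Examples}

The first two examples show that failure can occur within the univariate assumptions of \cite{RN}. We write $\Gamma$ and $\Gamma_*$ for the true and pseudo-true branching ratios. All values are exact limits.

\subsection{Histograms of Any Order}

Partition $[0,1)$ into intervals $I_1,\dots,I_P$, in increasing order, and let $q_j=\mathbf 1_{I_j}/|I_j|$. Let the true HIR $\phi_0$ be uniform on $[1-\epsilon,1-\epsilon+\epsilon^2]$ with mass $\Gamma$. By \eqref{eq:Creg},
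\[
C=\Lambda\sum_{n,n'\ge0}\phi_0^{\star n}\star\check\phi_0^{\star n'} .
\]
As $\epsilon\to0$, the $(n,n')$ term has mass $\Lambda\Gamma^{n+n'}$ and concentrates at $n-n'$. Terms with $n=n'\ge1$ put half their mass in the first bin. Terms with $n=n'+1$ eventually lie in the last bin. By dominated convergence,
\[
R\to\frac{\Lambda}{1-\Gamma^2}\diag(|I_j|^{-1}),\qquad
Q_j\to\frac{\Lambda}{1-\Gamma^2}\,\frac{\frac12\Gamma^2\mathbf 1_{j=1}+\Gamma\mathbf 1_{j=P}}{|I_j|}.
\]
Hence $\Gamma_*\to\Gamma+\Gamma^2/2$. For every histogram, this exceeds one as soon as $\Gamma>\sqrt3-1\approx0.732$.

\subsection{A Power-Law Kernel}

Let $P=1$, $q(t)=p(1+t)^{-1-p}$ and $\phi_0(t)=\Gamma\beta e^{-\beta t}$. Then
\[
C_{reg}(u)=\Lambda\bigl((1-\Gamma)^{-2}-1\bigr)\tfrac\kappa2e^{-\kappa|u|},\qquad\kappa=\beta(1-\Gamma).
\]
As $\beta\to\infty$, \eqref{eq:RQ} gives
\[
\Gamma_*\to\Gamma(2-\Gamma)\frac{q(0)}{2\|q\|_{L^2}^2}=\Gamma(2-\Gamma)\Bigl(1+\frac1{2p}\Bigr).
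\]
For $p=2$ and $\Gamma=0.7$, the limit is $1.1375$. For the heavier tail $p=0.2$, which \ref{A1} also allows, $\Gamma=0.2$ already gives $1.26$. In both cases the fitted HIR is non-negative and supercritical.

\subsection{A Kernel that Fails Only on Networks}

Let $P=1$ and $\qb(s)=(s+1)/(s^2+\frac32s+1)$. By Corollary \ref{cor:std}(e), this basis is not of Fej\'er type. However, $\re(1/\qb(\jw))\le1$ and $q(0)=1$. For $d=1$, Lemma \ref{lem:res} with $\alpha=v=1$ and $g=q$ therefore gives $Q-R\le-L/2$. So the fitted weight satisfies $\alpha<1$. The poles solve $s^2+(\frac32-\alpha)s+1-\alpha=0$, and every univariate fit is stable. Networks are thus essential in Theorem \ref{thm:main}.

\section{Conclusions and Future Work}

We have determined when closed-form LS identification of Hawkes networks is guaranteed to return a stable model. The answer is a convexity condition on the basis, which can be checked before any data are seen. When it holds, the guarantee covers every proper record, and the end correction leaves the CLTs of \cite{RN} unchanged. When it fails, the fit can be unstable with infinite data even though the true network has no feedback.

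Several questions remain open. We have not classified the larger family of bases that are stable for univariate data only. Our theorems give no lower bound on the stability margin, which matters when a fit is close to critical. Finally, the guarantee for networks concerns unconstrained weights, and does not cover sparsity or sign constraints on individual edges.

\appendix

\section{Proofs for Section \ref{sec:ls}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:lim}]
(a) By \eqref{eq:RQ}, it suffices to show that $\int w\,dC_T\to\int w\,dC$ w.p.1 for each bounded integrable $w\ge0$. Let each of $\xi,\xi'$ be a component of $N$ or Lebesgue measure, and consider
\[
\frac1T\iint_{(0,T]^2}w(t-u)\,\xi(dt)\xi'(du).
\]
An upper bound is obtained by letting $u$ range over $\bR$. A lower bound is obtained by replacing $w$ with $w\mathbf 1_{[-r,r]}$ and restricting $t$ to $(r,T-r]$. Both bounds converge by the ergodic theorem, with finite limits because $C_{reg}$ is bounded. The limits agree as $r\to\infty$. Expanding $\nu$ and using $\hat\Lambda\to\Lambda$ proves the claim.

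(b) Let $\tilde\chi(t)=\int_{(0,t)}q(t-u)dN_u$, and let $\hat\chi$ be its average over $(0,T]$. The estimator of \cite{RN} uses
\[
\frac1T\int_0^T(\tilde\chi-\hat\chi)(\tilde\chi-\hat\chi)^\top dt
\quad\text{and}\quad
\frac1T\int(\tilde\chi-\hat\chi)^\top d\nu
\]
in place of $R_T$ and $Q_T$. By its moment assumption, $e(t)=\int_t^\infty q$ is bounded and integrable. On $(0,T]$,
\[
q\star\nu(t)-(\tilde\chi(t)-\hat\chi)=\hat\Lambda e(t)+\bigl(\hat\chi-\hat\Lambda e(0)\bigr),
\]
and $\hat\chi-\hat\Lambda e(0)=-T^{-1}\int_0^Te(T-u)dN_u=O_p(1/T)$. Since $\mathrm E\|\tilde\chi(t)\|$ is bounded, this difference changes each of the two integrals by $O_p(1)$.

For $t>T$, the second moment of $\int_0^Tq_j(t-u)dN_u$ is at most a constant times $e_j(t-T)$. The same holds with $du$ in place of $dN_u$. Hence $\int_T^\infty\|q\star\nu\|^2dt=O_p(1)$. The two sets of normal equations thus differ by $O_p(1/T)$, and their common limit is nonsingular. This proves the claim for the weights. The claim for the background rate follows from $\hat\chi-\hat\Lambda e(0)=O_p(1/T)$.
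\end{proof}

\section{Proofs for Section \ref{sec:suff}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:z}]
(a) The inclusion $z\cV\subset\cW$ means that $z\qb=A\qb+b$. Since $z$ is nonconstant, $D(z)\not\equiv0$. Cramer's rule places $\cV$ in the stated space, and both have dimension $P$. Adding constants gives $\cW$.

(b) For each zero $\zeta$ of $D$, part (a) shows that $u=1/(z-\zeta)$ lies in $\cV$. So $u$ is bounded, continuous up to the boundary, zero at infinity, and nonzero a.e.\ on the axis. The assertions follow from $z=\zeta+1/u$ and (a).

(c) Let $y\cV\subset\cW$. From $y/D(z)\in\cW$ we get $y=p(z)$ for a polynomial $p$. From $yz^{P-1}/D(z)\in\cW$ we get $\deg p\le1$. The converse is clear. Since the kernels are real, $z^\sharp(s)=z(s^*)^*$ is also a frequency variable. One of $z+z^\sharp$ and $\jmath(z-z^\sharp)$ is nonconstant, and both are real on $(0,\infty)$. For a real $z$, uniqueness of the coefficients in $z\qb=A\qb+b$ makes them real.
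\end{proof}

\begin{lem}\label{lem:poi}
{\bf Integrable real parts.}
\begin{enumerate}
\item[(a)] Let $y$ be bounded and holomorphic in $\Cp$, continuous on $\re s\ge0$, with $y(\sigma)=O(1/\sigma)$. If $\re y(\jw)$ is bounded above by an integrable function, then it is integrable.
\item[(b)] If $g$ is real, causal and integrable, and $\re\bar g(\jw)$ is integrable, then $g$ agrees a.e.\ with a bounded continuous function on $[0,\infty)$.
\end{enumerate}
\end{lem}
\begin{proof}
Poisson's formula gives $\pi\sigma\re y(\sigma)=\int\frac{\sigma^2}{\sigma^2+\omega^2}\re y(\jw)d\omega$. Letting $\sigma\to\infty$ and applying monotone convergence to the negative part proves (a). For (b), the function $g(|t|)$ has Fourier transform $2\re\bar g(\jw)$, so Fourier inversion applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:K}]
Take $z$ real. It is finite on $(0,\infty)$ and tends to infinity, so after a change of sign $z(\sigma)\to+\infty$.

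(a), (b) The set $K$ is closed because $z$ is an open map, and symmetric because $z$ is real. By Lemma \ref{lem:z}(b), it has interior and is unbounded. By symmetry and convexity, it has a real interior point, and $\zeta\in K$ implies $\re\zeta\in K$. It misses all large positive numbers. So $k=\max(K\cap\bR)$ exists, and $K\subset\{\re\zeta\le k\}$.

Let $r$ be a recession direction. Then $\re r\le0$, and $r^*$ is also a recession direction. If $\re r<0$, then $r+r^*$ shows that $-1$ is one. If $\re r=0$, then $K$ is invariant under vertical translation. Its complement $z(\Cp)$ is connected, so $K=\{\re\zeta\le k\}$. In both cases $(-\infty,k]\subset K$. Since this ray contains an interior point, $(-\infty,k)\subset\inte K$.

(c) Put $u=1/(z-k+1)$, and let $D(\zeta)=0$. Both $k-1$ and $\zeta$ lie at a positive distance from the range of $z$. So $|u|$ is comparable to the modulus of $1/(z-\zeta)\in\cV$, which is the LT of a function in $L^1\cap L^\infty$. Hence $u$ is bounded, square-integrable on the axis, and $u(\sigma)=O(1/\sigma)$. On the axis,
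\[
\re u=(\re z-k+1)|u|^2\le|u|^2,
\]
so $\re u$ is integrable by Lemma \ref{lem:poi}(a). By Lemma \ref{lem:z}, $\qb_j=\kappa_ju+O(|u|^2)$ with $\kappa_j$ real. Thus $\re\qb_j$ is integrable, and Lemma \ref{lem:poi}(b) applies.
\end{proof}

\section{Proofs for Section \ref{sec:nec}}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:star}]
Let $\varpi=e^{2\pi\jmath/3}$, and let the patterns be $h_1,\dots,h_n$, with entries $h_{l,a}$. Index the followers by $(a,i)$, where $1\le a\le P$ and $i\in\{0,1,2\}$. Give every node background rate one. For $r\in\{0,1,2\}$, define the non-negative vector function $p_{l,r}$ by
\[
p_{l,r}^{(a,i)}=|h_{l,a}|+\re(\varpi^{i+r}h_{l,a}).
\]
For $H,\tau>0$, let the vector of kernels from the source to the followers be
\[
H\sum_{l=1}^n\sum_{r=0}^2p_{l,r}\bigl(t-(3l+r)\tau\bigr).
\]
Follower $(a,i)$ then has rate $1+3H\sum_l\|h_{l,a}\|_{L^1}$, which depends on neither $i$ nor $\tau$. Let $L_H$ be the $P\times P$ diagonal matrix of these rates.

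\emph{Stage 1: long delays.} In a star network $\Psi=\Phi_0$. So \eqref{eq:Creg} is a finite sum of bounded, compactly supported functions. Except for the terms $H^2p_{l,r}\star\check p_{l,r}^\top$, each is translated by a nonzero multiple of $\tau$. The functions $q_k$ and $\check q_j\star q_k$ in \eqref{eq:RQ} are integrable, so the contributions of the translated terms vanish as $\tau\to\infty$. Hence $(R,Q)$ converges to the pair for a covariance measure in which the source is uncorrelated with the followers, and the followers have spectrum
\begin{equation}\label{eq:fol}
L_H\otimes I_3+H^2\sum_{l,r}\bar p_{l,r}\bar p_{l,r}^* .
\end{equation}
The limiting Gram matrix is positive definite. So the fitted $F$ converges, uniformly on $\Cp$, to a limit $F_H$.

\emph{Stage 2: separation of the phases.} For each $a$, apply the unitary map
\[
(x_i)_{i=0}^2\mapsto\Bigl(3^{-1/2}\sum_i\varpi^{-\mu i}x_i\Bigr)_{\mu=0}^2 .
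\]
A unitary change of node coordinates conjugates all blocks of $R$, $Q$ and $\alpha$, and leaves $\det F_H$ unchanged. It preserves $L_H\otimes I_3$, and it sends $(p^{(a,i)}_{l,r})_i$ to
\[
\Bigl(\sqrt3\,|h_{l,a}|,\ \tfrac{\sqrt3}2\varpi^rh_{l,a},\ \tfrac{\sqrt3}2\varpi^{-r}h_{l,a}^*\Bigr).
\]
The cross terms between different $\mu$ in \eqref{eq:fol} vanish on summing over $r$. The normal equations therefore split into blocks. The block $\mu=1$ has spectrum $L_H+\frac94H^2S^h$. If $F_{H,1}$ is its fit, then $\det F_{H,1}$ is a factor of $\det F_H$.

\emph{Stage 3: large amplitude.} Divide the normal equations of that block by $\frac94H^2$, and note that $L_H=O(H)$. The atom at zero does not enter $Q$. By Parseval's theorem, the normalized $Q_j$ equals $(2\pi)^{-1}\int S^h\qb_j^*d\omega$. So the equations converge to the nonsingular system \eqref{eq:Fh}, and $F_{H,1}\to F^h$ uniformly as $H\to\infty$.

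All the determinants tend to one at infinity, so none vanishes identically. By Hurwitz's theorem, we can choose $H$ so that $\det F_H$ has a zero as close to $s_0$ as desired. A second application, as $\tau\to\infty$, gives the required star network.
\end{proof}

\section{Proofs for Section \ref{sec:list}}\label{app:D}

\begin{proof}[Proof of Theorem \ref{thm:param}]
For $K$ as in (i), $\partial K\cup\{\infty\}$ is a Jordan curve in the sphere. By Carath\'eodory's theorem, $\psi$ extends to a homeomorphism of the closures. By symmetry and uniqueness of the Riemann map, $\psi$ maps $(0,\infty)$ increasingly onto $(k,\infty)$, and $\psi(\infty)=\infty$.

\emph{Every basis of Fej\'er type arises.} Its set $K$ satisfies (i) by Lemma \ref{lem:K}, and $D$ satisfies (iii) by Lemma \ref{lem:z}. The map $X=\psi^{-1}\circ z$ is a holomorphic self-map of $\Cp$. It is continuous on the closure in the sphere and maps boundary to boundary. After a Cayley transform it is therefore a finite Blaschke product. So $X$ is a real rational function, has positive real part in $\Cp$, is imaginary on the axis, and has a pole at infinity. Its partial fraction expansion is Foster's form (ii) \cite{Fos}.

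\emph{Integrability.} Conversely, take data (i)--(iii), and let $y=p(z)/D(z)$ with $p$ real and $\deg p<P$. This function is holomorphic in $\Cp$, continuous on the closure, and zero at infinity. The point $z(\jw)$ traverses $\partial K$ monotonically, $\deg X$ times. The part of $\partial K$ in a disc of radius $r$ has length at most $2\pi r$, and $(p/D)'(\zeta)=O((1+|\zeta|)^{-2})$ on $\partial K$. Hence $y(\jw)$ has bounded variation.

By the theorem of F.\ and M.\ Riesz, $y'$ then belongs to the Hardy space $H^1(\Cp)$. By Hardy's inequality, every element of $H^1(\Cp)$ is the LT of a function $w$ with $\int_0^\infty|w(t)|t^{-1}dt<\infty$; see \cite[Chapters 3 and 11]{Dur} for both results. Thus $y$ is the LT of the real integrable kernel $g(t)=-w(t)/t$.

\emph{Boundedness.} The function $\psi^{-1}$ has positive real part on $\{\re\zeta>k\}$. Harnack's inequality and $X(\sigma)\ge\kappa_0\sigma$ give $1/z(\sigma)=O(1/\sigma)$.

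Let $m=1/(z-k-1)$. It has finitely many poles, at the solutions of $X(s)=1$ in $\Cp$. The sum $m_0$ of its principal parts is real, rational and strictly proper, so $\re m_0(\jw)$ is integrable. On the axis, $\re m\le-|m|^2$. Lemma \ref{lem:poi}(a), applied to $m-m_0$, shows that $\re m$ is integrable, and hence so is $|m|^2$. On the axis $y=\kappa m+O(|m|^2)$ with $\kappa$ real. By Lemma \ref{lem:poi}(b), $g$ has a bounded continuous version.

The resulting kernels satisfy \ref{A1}. Since $X$ maps $\Cp$ onto itself and boundary to boundary, $z$ satisfies Definition \ref{def:fej}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Lemma \ref{lem:z} holds on the closed disc, with the same proof and with the origin in place of $s=\infty$. In particular $z(0)=\infty$.

\emph{Sufficiency.} The set $K$ is compact with nonempty interior, and $\partial K\subset z(\partial\mathbb D)$. Suppose that $f=vF$ vanishes at $w_0$, where $v\ne0$ and $|w_0|\le1$. As in Lemma \ref{lem:desc}, choose $m=\eta/(z-z(w_0))$ with $\re m\le0$ a.e.\ on the circle. The row $mf$ has entries in $\cV$, so the normal equations give
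\[
\int(\re m)fSf^*d\omega=0.
\]
Since $fSf^*>0$ a.e., $z(\partial\mathbb D)$ lies in a line. This is impossible, because it contains $\partial K$.

\emph{Necessity.} Take finitely supported sequences in $\bC^P$ as patterns. Then $S^h$ is the spectral density of a moving average $Y$ of circular complex Gaussian noise. The spectrum of the real series $(\re Y,\operatorname{Im}Y)$ is conjugate, by a constant unitary matrix, to
\[
\tfrac12\diag\bigl(S^h(\omega),S^h(-\omega)^\top\bigr).
\]
So whenever $S^h>0$ a.e., $\det F^h$ has no zero in $\mathbb D$. This replaces Lemma \ref{lem:star} in the proof of Theorem \ref{thm:poles}. In Stage 2 of that proof, use $h(n)=n_0^{-1/2}e^{\jw n}x$ for $0\le n<n_0$, and let $n_0\to\infty$. We obtain a frequency variable $z$ such that $\Omega=z(\mathbb D)$ misses $\inte K_0$, where $K_0$ is the closed convex hull of the finite boundary values.

As in Theorem \ref{thm:main}, every connected subset of $\bC\setminus K_0$ lies in $\Omega$ or misses it. Now $\Omega$ contains a neighbourhood of infinity. If $K_0$ lay in a line, $\Omega$ would contain both adjacent half-planes, contrary to Lemma \ref{lem:z}(b). So $K_0$ has interior and misses $\Omega$. It is therefore bounded, and by continuity all boundary values of $z$ are finite. Its complement is connected, so $K=K_0$.
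\end{proof}

\end{document}
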